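# The Limits of Curating an Event with Non-separable Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Lahaie, Mahdavi and Shin study self-financing events, in which revenue from harmful *minus* agents pays for helpful *plus* agents under ex-ante budget balance. They obtain a $(1-1/e-\varepsilon)$-approximation for separable submodular utility and ask about non-separable utility. We show that their ratio does not survive in the value-query model.

If the utility is submodular on each side of the market, the threshold is exactly $\alpha^*=\max_{t\ge0}(1-e^{-t})/(1+t)\approx0.3178$. A truthful mechanism approaches it in time polynomial in the number of agents and the normalized range of their types, and any larger constant requires exponentially many queries. If the utility is submodular in the whole set of participants, the threshold lies between $0.385$ and $0.425$. For this class and regular distributions, fixed posted prices guarantee exactly $1/4$, even with unlimited computation.

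## 1 Introduction

In budget-feasible procurement, the buyer's money comes from outside the problem. Hajiaghayi et al. [2026] introduced a model in which the money must be raised from agents who lower the buyer's utility. For combinatorial utilities, they assume that the benefit of the plus agents and the harm of the minus agents are separate summands. Their posted pricing mechanism, BEPP, then solves one problem on each side and links the two through a budget.

Their first open direction is to remove this assumption. Variants of their two motivating applications show why it matters.

**Example 1: Sponsored sessions.** Each session of a conference has candidate speakers and a candidate sponsor. A person attends if some unsponsored session has a speaker they like. Attendance is a coverage function of the hired speakers, and also of the rejected sponsors. It is not a sum of two such functions.

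**Example 2: Ads in generated answers.** The value of an answer is its quality times the probability that it is read. Quality is monotone submodular in the purchased sources, and the reading probability is monotone submodular in the omitted ads. The total over all answers is submodular in the set of participants, but is not separable.

**Our model.** We keep the Bayesian model and the diminishing returns on each side, and drop separability. We call the resulting utilities *side-wise submodular*. They include all utilities of the model that are *submodular* in the set of participants. The designer accesses the utility by value queries.

The main results are as follows.

1. For side-wise submodular utility, no individually rational, ex-ante budget-balanced mechanism with subexponentially many queries guarantees a constant above $\alpha^*\approx0.3178$. For submodular utility, none guarantees a constant above $0.425$ (Theorem 4.1).
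2. One dominant-strategy mechanism achieves $\alpha^*-\varepsilon$ and $0.385-\varepsilon$ for these two classes, without regularity. Its running time is polynomial in the number of agents, $1/\varepsilon$, and the range $\kappa$ of the types relative to the optimal revenue (Theorem 5.1).
3. For submodular utility and regular distributions, mechanisms that post fixed prices, as BEPP does, have worst-case ratio exactly $1/4$ (Theorem 6.1).

The side-wise bound and the posted pricing bound are tight. We do not close the gap between $0.385$ and $0.425$.

### 1.1 Our Results and Techniques

Under ex-ante budget balance, the designer may raise money in some outcomes and spend it in others. Suppose that with probability $t/(1+t)$ it only collects revenue. Otherwise it admits no minus agent and spends $t$ times the optimal revenue on plus agents. Greedy procurement then gives the ratio $(1-e^{-t})/(1+t)$.

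This lottery makes no attempt to combine the two sides in a single event. Our main lower bound shows that it is nevertheless optimal for side-wise submodular utility. We hide a small group of plus agents who deliver their full value once a small, hidden group of minus agents is excluded. An informed designer keeps almost all of the revenue. For an uninformed designer, we bound the utility of every outcome it can find by one affine function of the deficit. An affine bound survives averaging, so it applies to lotteries.

For submodular utility, a minus agent can never raise the marginal value of a plus agent, and the lottery can be beaten. We hire greedily as if no minus agent were present, and then exclude minus agents greedily for the hired set. A Lagrangian argument shows that if the first stage alone is poor, then one of its prefixes is cheap and compatible with the minus agents of the optimum.

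Proofs not given in the body appear in Appendices A–C.

## 2 Related Work

**Budget-feasible mechanism design.** The model of Hajiaghayi et al. [2026] builds on Singer [2010] and on the Bayesian posted prices of Balkanski and Hartline [2016]. Our mechanism uses the density greedy algorithm. Its guarantee for value minus cost is due to Jin et al. [2021], and Deng et al. [2024] turn it into a truthful procurement auction. We reprove these facts in the form we need. The nested use of the algorithm and its analysis are new here.

**Constrained submodular maximization.** Nonnegative submodular functions admit the ratio $2\sqrt3-3-\varepsilon\approx0.464$ under a fixed number of ordinary knapsack constraints [Aggarwal and Du, 2026]. Chen et al. [2026] characterize the exact threshold. Our bound of $0.425$ shows that self-financing is strictly harder, although each agent has an effect of known sign and the budget need hold only in expectation.

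Over general convex sets containing the origin, the threshold is $1/4$ [Du, 2022; Mualem and Feldman, 2023]. The positive half of Theorem 6.1 adapts that analysis. The corresponding hardness result requires the output itself to be feasible, so it does not apply to lotteries.

Bodek and Feldman [2022] and Qi [2022] study bicriteria guarantees for a submodular plus a linear function, which is the form of our Lagrangian for submodular utility. For linear terms of mixed sign, Qi obtains coefficients $(0.280,0.7)$ and rules out $(0.408,1)$. The latter concerns algorithms that must preserve the optimum's entire linear term. Balancing a greedy solution against the maximizer of the linear term, as the lottery above does, also appears in Qi's work.

**Symmetry gap.** Our hiding argument is the method of Feige et al. [2011] and Vondrák [2013], in a two-block form close to that of Chen et al. [2026]. We prove it in full because we must preserve different sign conditions. The first term of our submodular gadget is the directed hyperedge construction of Oveis Gharan and Vondrák [2011], also used by Qi.

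## 3 Model

There is a set $\mathcal N$ of $n$ plus agents and a set $\mathcal M$ of $m$ minus agents. Plus agent $i$ has a private cost $c_i\sim G_i$, and minus agent $j$ has a private value $v_j\sim F_j$. Types are independent and have positive densities on bounded intervals $[c_{\min},c_{\max}]$ and $[v_{\min},v_{\max}]$ of nonnegative reals. Payoffs are quasi-linear.

**Utilities.** An outcome is a pair $(S,E)$, where $S\subseteq\mathcal N$ is hired and $E\subseteq\mathcal M$ is *excluded*. The utility $u(S,E)\ge0$ is nondecreasing in both arguments. It is

- *side-wise submodular* if every $u(\cdot,E)$ and every $u(S,\cdot)$ is submodular;
- *submodular* if it is a submodular function of the participant set $S\cup(\mathcal M\setminus E)$;
- *separable* if $u=u_p(S)+u_m(E)$ with $u_p,u_m$ nonnegative, monotone and submodular.

Equivalently, $u$ is submodular if it is side-wise submodular and each marginal $u(S+i,E)-u(S,E)$ is nondecreasing in $E$. Each class in the list contains the next.

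**Desiderata.** We use dominant-strategy and Bayesian incentive compatibility (DSIC, BIC) and individual rationality (IR) in the usual sense. A mechanism is *ex-ante budget-balanced* (BB) if its expected revenue is at least its expected expenditure. The expectation is over the types and all of the mechanism's randomness.

A mechanism is *feasible* if it is BIC, interim IR and ex-ante BB. We write $\mathrm{OPT}$ for the supremum of the expected utility of feasible mechanisms. A *value query* returns $u(S,E)$, and query counts include preprocessing.

**Virtual types.** Let $\psi_i\ge0$ be the ironed version of the virtual cost $c_i+G_i(c_i)/g_i(c_i)$. Let $\phi_j$ be the ironed version of the virtual value $v_j-(1-F_j(v_j))/f_j(v_j)$. Put $w_j=\max\{\phi_j,0\}$, and write $\psi(S)$, $\phi(E)$ and $w(E)$ for sums.

**Lemma 3.1 (Myerson [1981]).** *A BIC, interim IR mechanism has expected expenditure at least $\mathbb E[\psi(S)]$ and expected revenue at most $\mathbb E[\phi(\mathcal M\setminus E)]$. If a deterministic allocation rule is monotone and depends only on the ironed virtual types, then threshold payments make it DSIC and ex-post IR, and both bounds are equalities.*

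The optimal revenue is $R=\mathbb E[w(\mathcal M)]$. The *range* of the instance is
$$\kappa=(n\,c_{\max}+m\,v_{\max})/R\ \ge 1 .$$
For running times, we assume that the designer knows $R$ and the supports, can sample types, and can evaluate and invert the virtual types.

## 4 Lower Bounds for Non-separable Utility

Let
$$\alpha^*=\max_{t\ge0}\frac{1-e^{-t}}{1+t}=0.3178\ldots$$

**Theorem 4.1.** *Let $\rho=\alpha^*$ for the class of side-wise submodular utilities, and $\rho=0.425$ for the class of submodular utilities. For every $\varepsilon>0$ there are $\gamma,\kappa_0>0$ such that, for infinitely many $n=m$, there are uniform type distributions of range at most $\kappa_0$ with the following property.*

*Suppose a randomized mechanism is interim IR and ex-ante BB, and makes at most $e^{\gamma n}$ value queries, on every utility in the class. Then on some utility in the class, its expected utility under truthful reports is at most $(\rho+\varepsilon)\mathrm{OPT}$.*

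The theorem does not assume incentive compatibility. It therefore covers both DSIC and BIC mechanisms, with ex-ante or ex-post budget balance.

**Proof overview.** We reduce the theorem to an inequality about a utility of constant size, and then give one such utility for each class.

A *gadget* is a utility $f$ on $k\ge2$ plus agents and $K\ge2$ minus agents with two properties. First, $f(\{1\},\{1\})=1$. Second, $f$ is invariant under a group of permutations that preserves the two sides and is transitive on each. Let $\bar f(x,z)$ be the expectation of $f$ when each plus agent is hired with probability $x$ and each minus agent is excluded with probability $z$, all independently.

**Lemma 4.2 (Hiding a gadget).** *Let $f$ be a gadget in one of the two classes. Suppose that $\beta,\zeta\ge0$ satisfy*
$$\bar f(x,z)\le\beta\Big(\big(1-\tfrac1K\big)kx+z\Big)+\zeta\qquad\text{for all }x,z\in[0,1].\tag{4.1}$$
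*Then the conclusion of Theorem 4.1 holds for that class with $\rho=\beta+\zeta$.*

In the hard instances, budget balance forces the expression multiplying $\beta$ to have expectation at most one.

Both applications use the estimate
$$1-(1-p)^\ell\le1-e^{-\ell p}+1/\ell\qquad(p\in[0,1],\ \ell\ge1).\tag{4.2}$$
It follows from $(1-p)^\ell\ge e^{-\ell p}(1-p^2)^\ell\ge e^{-\ell p}(1-\ell p^2)$ and $(\ell p)^2e^{-\ell p}\le1$.

### 4.1 Side-wise Submodular Utility

The gadget is Example 1 with one attendee and $K$ sessions. Index both sides by $\{1,\dots,K\}$ and let
$$f(S,E)=\mathbb 1[S\cap E\ne\emptyset].$$
This is a coverage function in each argument, and it is invariant under permuting the sessions. With $s=Kx$, estimate (4.2) gives $\bar f(x,z)\le1-e^{-sz}+1/K$.

**Lemma 4.3.** *For all $s\ge0$ and $z\in[0,1]$, we have $1-e^{-sz}\le\alpha^*(s+z)$.*

Hence (4.1) holds with $\beta=\alpha^*K/(K-1)$ and $\zeta=1/K$. Taking $K$ large proves the first case of Theorem 4.1.

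### 4.2 Submodular Utility

Take $K=10$ minus agents and $k=10\ell$ plus agents. Divide the plus agents into blocks $N_1,\dots,N_{10}$ of size $\ell$, with $1\in N_1$. Let
$$f(S,E)=0.34\,\big|\{j\in E:S\cap N_j\ne\emptyset\}\big|+0.66\,\mathbb 1[S\ne\emptyset]\,\mathbb 1[E\ne\emptyset].$$
This is a nonnegative combination of products of a coverage function of $S$ and a coverage function of $E$, so it is submodular. It is invariant under permutations within blocks, and under permuting the blocks together with the minus agents.

With $s=kx$, estimate (4.2) gives $\bar f(x,z)\le\Psi\big(s,z,1-(1-z)^{10}\big)+4/\ell$, where
$$\Psi(s,z,g)=3.4\,z\,(1-e^{-s/10})+0.66\,g\,(1-e^{-s}).$$

**Lemma 4.4.** *For all $s\ge0$ and $z\in[0,1]$, we have $\Psi\big(s,z,1-(1-z)^{10}\big)\le0.425\,(0.9s+z)$.*

Hence (4.1) holds with $\beta=0.425$ and $\zeta=4/\ell$. Taking $\ell$ large completes the proof of Theorem 4.1.

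## 5 The Nested Greedy Mechanism

Let $f\ge0$ be a monotone submodular function on a finite set with weights $a_i\ge0$. Write $f(i\mid X)=f(X+i)-f(X)$. The *density* of $i$ with respect to $X$ is $f(i\mid X)/a_i$, taken to be $\infty$ if $a_i=0$.

Order the elements by repeatedly picking one of largest density with respect to those already picked, breaking ties by index. By submodularity, the densities at the times of picking are nonincreasing. Let $\mathrm{Greedy}(f,a,\theta)$ be the prefix picked at density at least $\theta$. It is the whole set for $\theta=0$, and the set of zero-weight elements for $\theta=\infty$.

For $\theta,\eta\in[0,\infty]$, the auction $\mathcal A(\theta,\eta)$ chooses
$$S=\mathrm{Greedy}\big(u(\cdot,\mathcal M),\psi,\theta\big),\qquad E=\mathrm{Greedy}\big(u(S,\cdot),w,\eta\big)$$
and uses threshold payments. Let $W(\theta,\eta)$ be its expected utility and $B(\theta,\eta)$ its expected revenue minus expenditure. We rescale money and utility so that $R=1$ and $u(\mathcal N,\mathcal M)=1$; the case $u\equiv0$ is trivial.

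> **Algorithm 1: Nested Greedy Mechanism**
>
> **Input:** a parameter $\varepsilon\in(0,1)$ and the reported types.
>
> 1. Set $h=1/\lceil16\kappa^2/\varepsilon\rceil$ and $\Gamma=\{0,h,2h,\dots,4\}\cup\{\infty\}$.
> 2. From sampled type profiles, compute estimates $\hat W,\hat B$ on $\Gamma^2$ that are all within $h$ of $W,B$ with probability at least $1-h/\kappa$.
> 3. Find a distribution $\mu$ on $\Gamma^2$ that maximizes $\mathbb E_\mu\hat W$ subject to $\mathbb E_\mu\hat B\ge-h$. If there is none, put all mass on $(\infty,\infty)$.
> 4. With probability $3h$, run $\mathcal A(\infty,\infty)$ on the reports. Otherwise run $\mathcal A(\theta,\eta)$ with $(\theta,\eta)\sim\mu$.

**Theorem 5.1.** *For side-wise submodular utility, Algorithm 1 is a lottery over DSIC, ex-post IR auctions. It is ex-ante BB and runs in time $\mathrm{poly}(n,m,\kappa,1/\varepsilon)$. Its expected utility is at least $(\rho-\varepsilon)\mathrm{OPT}$, where $\rho=\alpha^*$ in general, $\rho=0.385$ if $u$ is submodular, and $\rho=1-1/e$ if $u$ is separable.*

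The instances of Theorem 4.1 have bounded range, so the two theorems match at $\alpha^*$. The mechanism need not know the class of $u$.

**Proof overview.** We first record the properties of the greedy algorithm. They make each auction truthful and identify its budget balance. We then bound the best balanced lottery through its Lagrangian dual.

**Lemma 5.2 (Greedy).** *Let $X_\theta=\mathrm{Greedy}(f,a,\theta)$ and $\pi(\theta)=f(X_\theta)-\theta\,a(X_\theta)$. For every $\lambda\in(0,\infty)$, every $t\ge0$ and every set $O$:*

- *(a) $f(i\mid X_\lambda)\le\lambda a_i$ for all $i$;*
- *(b) $\pi(\lambda)\ge\int_\lambda^\infty a(X_\theta)\,d\theta$;*
- *(c) $\pi(\lambda)\ge(1-e^{-t})f(O)-\lambda t\,a(O)$.*

*Moreover, for every $\theta\in[0,\infty]$, an element of $X_\theta$ stays in $X_\theta$ when its weight decreases.*

**Lemma 5.3 (Auctions).** *Each $\mathcal A(\theta,\eta)$ is DSIC and ex-post IR, and $B(\theta,\eta)=1-\mathbb E[\psi(S)+w(E)]$. In particular, $B(\infty,\infty)=1$. Also, $\mathrm{OPT}\ge1/(2\kappa)$.*

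**Lemma 5.4 (Lagrangian bound).** *With $\rho$ as in Theorem 5.1, every $\lambda\ge0$ satisfies*
$$P(\lambda):=\max_{\theta,\eta\in\Gamma}\big\{W(\theta,\eta)+\lambda B(\theta,\eta)\big\}\ \ge\ \rho\,\mathrm{OPT}-2\kappa h .$$

Combining the lemmas with linear programming duality gives
$$\max\{\mathbb E_\mu W:\ \mathbb E_\mu B\ge0\}=\min_{\lambda\ge0}P(\lambda)\ge\rho\,\mathrm{OPT}-2\kappa h.\tag{5.1}$$
Step 4 pays for the sampling error, as Appendix B.4 shows.

## 6 The Limit of Posted Pricing

A *fixed-price mechanism* chooses a deterministic price for every agent before seeing any report, and takes exactly the agents who accept. BEPP has this form. In this section we place no restriction on how the prices are computed.

**Theorem 6.1.** *Let the utility be submodular and the distributions regular.*

- *(a) For every feasible mechanism, some ex-ante BB fixed-price mechanism obtains at least $1/4$ of its expected utility.*
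- *(b) For every $\varepsilon>0$, there is such an instance, with uniform distributions, on which every ex-ante BB fixed-price mechanism obtains at most $(1/4+\varepsilon)\mathrm{OPT}$.*

For (a), we halve every agent's probability of participating. For (b), each plus agent is harmed by a few minus agents. The optimum excludes them after learning whom it has hired, which fixed prices cannot do. Thus no choice of fixed prices matches the guarantee of Theorem 5.1.

## 7 Conclusion

Dropping separability, while keeping submodularity on each side, lowers the ratio attainable with value queries from $1-1/e$ to exactly $\alpha^*\approx0.3178$. Submodularity in the whole participant set recovers part of the loss, but cannot give more than $0.425$.

Two questions remain. The first is the exact threshold in $[0.385,0.425]$ for submodular utility. The second is whether the running time in Theorem 5.1 can be made polynomial in $\log\kappa$.

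## A Remaining Proofs in Section 4

### A.1 Proof of Lemma 4.2

Fix a small $\xi\in(0,1/2)$. Constants hidden in $O(\cdot)$ depend only on the gadget.

**Sign conditions.** Call a smooth function of $y=(x_1,x_2,z_1,z_2)\in[0,1]^4$ *admissible* if:

- it and its first partial derivatives are nonnegative;
- its second partials in two $x$-variables, or in two $z$-variables, are nonpositive, including the pure ones;
- in the submodular case, its second partials in one $x$-variable and one $z$-variable are nonnegative.

Let $\hat f$ be the multilinear extension of $f$, and put
$$J(y)=\hat f(x_1,x_2,\dots,x_2;\ z_1,z_2,\dots,z_2),\qquad J_0(y)=\bar f(\bar x,\bar z),$$
where $\bar x=(x_1+(k-1)x_2)/k$ and $\bar z=(z_1+(K-1)z_2)/K$. Both polynomials arise from $\hat f$ by a nonnegative linear substitution within each side. Hence both are admissible. Also, $J(1,0,1,0)=1$.

**Smoothing.** Let $r(y)=\sqrt{(x_1-x_2)^2+(z_1-z_2)^2}$ and $\Delta=J-J_0$. Where $r=0$, we have $\Delta=0$. At such a point, symmetry makes all plus-side partials of $\hat f$ equal, and likewise all minus-side partials. The chain rule then gives $\nabla\Delta=0$.

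The point $(\bar x,\bar x,\bar z,\bar z)$ is within distance $r$ of $y$. Taylor's theorem therefore gives
$$|\Delta|=O(r^2),\qquad\|\nabla\Delta\|=O(r).$$

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $\chi=\sigma(\xi\ln r)$, with $\chi=0$ where $r=0$. Then $\chi$ is smooth, vanishes for $r\le r_0:=e^{-2/\xi}$, and equals $1$ for $r\ge1$. It satisfies
$$\|\nabla\chi\|=O(\xi/r),\qquad\|\nabla^2\chi\|=O(\xi/r^2).$$
For $J_1=J_0+\chi\Delta\ge0$, we have
$$\begin{aligned}\nabla J_1&=(1-\chi)\nabla J_0+\chi\nabla J+\Delta\nabla\chi,\\ \nabla^2J_1&=(1-\chi)\nabla^2J_0+\chi\nabla^2J+\nabla\chi\,\nabla\Delta^{\top}+\nabla\Delta\,\nabla\chi^{\top}+\Delta\nabla^2\chi.\end{aligned}$$
In each line, the first two terms have the required signs and the others are $O(\xi)$.

To remove these errors, let $Q(x,z)=3x+3z-x^2-z^2+xz$, which takes values in $[0,5]$ on the unit square. As a function of $y$, $Q(\bar x,\bar z)$ meets every derivative condition with margin at least $(kK)^{-2}$. Thus, for a constant $C$ depending only on $f$,
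$$\tilde J(y)=J_1(y)+C\xi\,Q(\bar x,\bar z)$$
is admissible. Since $\chi(1,0,1,0)=1$, we have $\tilde J(1,0,1,0)\ge1$.

**The instances.** Let $n=m$ be a large multiple of $kK$. Choose uniformly random sets $A\subseteq\mathcal N$ and $H\subseteq\mathcal M$ of sizes $n/k$ and $n/K$. Define
$$u_{A,H}(S,E)=\tilde J\left(\frac{|S\cap A|}{|A|},\frac{|S\setminus A|}{n-|A|},\frac{|E\cap H|}{|H|},\frac{|E\setminus H|}{n-|H|}\right).$$
Its first and second differences are integrals of the corresponding partials of $\tilde J$, so it lies in the required class.

Here $\bar x=|S|/n$ and $\bar z=|E|/n$. The utility
$$u_0(S,E)=\bar f(\bar x,\bar z)+C\xi\,Q(\bar x,\bar z)$$
also lies in the class and does not depend on $(A,H)$. It agrees with $u_{A,H}$ whenever $r\le r_0$.

Let $c_0=(1-1/K)k/n$. Costs are uniform on $[c_0,(1+\xi)c_0]$ and values are uniform on $[(1-\xi)/n,\,1/n]$. Then $R\ge1-\xi$, so $\kappa\le4k+2$.

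**The optimum.** An informed designer admits $\mathcal M\setminus H$ at price $v_{\min}$ and collects $(1-\xi)(1-1/K)$. Hiring $A$ at price $c_{\max}$ costs $(1+\xi)(1-1/K)$, and the designer does so with probability $(1-\xi)/(1+\xi)$. This mechanism is DSIC, ex-post IR and ex-ante BB. Hence
$$\mathrm{OPT}\ge(1-\xi)/(1+\xi).$$

**Indistinguishability.** Fix $(S,E)$. We have $|x_1-x_2|\le2|x_1-\bar x|$ and $|z_1-z_2|\le2|z_1-\bar z|$. So $r>r_0$ requires $|x_1-\bar x|>r_0/4$ or $|z_1-\bar z|>r_0/4$.

By Hoeffding [1963], the mean of $N$ samples drawn without replacement from numbers in $[0,1]$ deviates from its expectation by more than $\delta$ with probability at most $2e^{-2N\delta^2}$. Therefore
$$\Pr_{A,H}\big[u_{A,H}(S,E)\ne u_0(S,E)\big]\le4e^{-2\gamma n},\qquad\gamma=\frac{r_0^2}{16kK}.$$

Fix the types and the mechanism's randomness, and run it with the oracle $u_0$. Its queries and its output do not depend on $(A,H)$. With probability at least $1-4(e^{\gamma n}+1)e^{-2\gamma n}=1-o(1)$, the two utilities agree on all of these pairs. In that case the run with oracle $u_{A,H}$ is identical.

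Now let $(S,E)$ be the output of the run with oracle $u_{A,H}$. The utility is bounded independently of $n$, and the right side of (4.1) is nonnegative. Averaging over $(A,H)$, the types and the randomness gives
$$\mathbb E\,u_{A,H}(S,E)\le\beta\,\mathbb E\Big[\big(1-\tfrac1K\big)k\bar x+\bar z\Big]+\zeta+5C\xi+o(1).$$

**Budget balance.** For every $(A,H)$, interim IR implies that the expected expenditure is at least $c_0\mathbb E|S|=(1-1/K)k\,\mathbb E\bar x$. It also implies that the expected revenue is at most $1-\mathbb E\bar z$. By ex-ante BB, the expectation multiplying $\beta$ is at most $1$.

Thus, for some $(A,H)$, the mechanism obtains at most $\beta+\zeta+5C\xi+o(1)$. Taking $\xi$ small and then $n$ large proves the lemma. ∎

### A.2 Proof of Lemma 4.3

Let $p=sz$. If $s\ge1$, then $(s-1)(1-z)\ge0$ gives $s+z\ge1+p$. The claim follows from $1-e^{-p}\le\alpha^*(1+p)$.

If $s<1$, then $p\le1$ and $s+z\ge2\sqrt p$. The function $(1-e^{-p})/\sqrt p$ is nondecreasing on $(0,1]$, because $e^p-1\le2p$ there. Hence
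$$1-e^{-p}\le(1-1/e)\sqrt p\le\tfrac12(1-1/e)(s+z)\le\alpha^*(s+z).\qquad∎$$

### A.3 Proof of Lemma 4.4

Let $g(z)=1-(1-z)^{10}$. For $0<a\le10$, differentiation gives
$$\max_{z\in[0,1]}\big(g(z)-az\big)=1-a+0.9\,a\,(a/10)^{1/9}.$$
This equals $0$ for $a=10$, is less than $0.732$ for $a=0.85$, and is less than $0.852$ for $a=0.4$. Therefore
$$g(z)\le\min\{10z,\ 0.732+0.85z,\ 0.852+0.4z,\ 1\}.$$
So the graph of $g$ lies on or below the polygonal line through
$$(0,0),\quad(0.08,\,0.8),\quad(4/15,\,0.959),\quad(0.37,\,1),\quad(1,1).$$

For fixed $s$, the inequality $\Psi(s,z,g)\le0.3825s+0.425z$ is affine in $(z,g)$, and its left side is nondecreasing in $g$. It suffices to check it at these five points. At $(0,0)$ it is trivial.

At each of the other points, $\Psi$ is concave in $s$ and lies below its tangent at any $s_0$. That tangent has
$$\begin{aligned}\text{slope}&=0.34\,z\,e^{-s_0/10}+0.66\,g\,e^{-s_0},\\ \text{intercept}&=3.4\,z\big(1-(1+s_0/10)e^{-s_0/10}\big)+0.66\,g\big(1-(1+s_0)e^{-s_0}\big).\end{aligned}$$
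In the table, slopes and intercepts are rounded up, and the last column is rounded down.

| $z$ | $g$ | $s_0$ | slope | intercept | $0.425z$ |
|---|---|---|---|---|---|
| 0.08 | 0.8 | 0.4 | 0.3801 | 0.0328 | 0.0340 |
| 4/15 | 0.959 | 0.753 | 0.3822 | 0.1129 | 0.1133 |
| 0.37 | 1 | 0.905 | 0.3820 | 0.1563 | 0.1572 |
| 1 | 1 | 1.88 | 0.3825 | 0.4231 | 0.4250 |

Every slope is at most $0.3825$, and every intercept is at most $0.425z$. ∎

## B Remaining Proofs in Section 5

### B.1 Proof of Lemma 5.2

Part (a) holds because every element outside $X_\lambda$ has density below $\lambda$ with respect to $X_\lambda$.

Let $d_i$ be the density at which $i$ is picked. Telescoping gives
$$\pi(\lambda)=f(X_\infty)+\sum_{i:\,a_i>0}a_i\max\{d_i-\lambda,0\}=f(X_\infty)+\int_\lambda^\infty a(X_\theta)\,d\theta,$$
which proves (b).

This formula also shows that $\pi$ is nonnegative, continuous and piecewise linear, with $\pi'(\theta)=-a(X_\theta)$ away from its breakpoints. By (a), monotonicity and submodularity, $f(X_\theta)\ge f(O)-\theta\,a(O)$. Hence
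$$-\Big(\frac{\pi(\theta)}{\theta}\Big)'=\frac{f(X_\theta)}{\theta^2}\ge\frac{f(O)}{\theta^2}-\frac{a(O)}{\theta}.$$
Integrating over $[\lambda,\lambda e^t]$ and multiplying by $\lambda$ proves (c).

Finally, let $i\in X_\theta$ and lower its weight. The new run agrees with the old one until $i$ is picked, which happens no later than before. At that step, the density of $i$ is at least the density of the element picked at the same step of the old run. That density is at least $\theta$. ∎

### B.2 Proof of Lemma 5.3

By Lemma 5.2, a hired plus agent stays hired after lowering its report. The set $S$ does not depend on the reports of minus agents. So an excluded minus agent stays excluded after lowering its report. The allocation is thus monotone and depends only on the ironed virtual types, and Lemma 3.1 applies.

Agents with $w_j=0$ are always excluded, so $\phi(\mathcal M\setminus E)=w(\mathcal M)-w(E)$. This gives the formula for $B$, and $B(\infty,\infty)=1$ follows.

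Threshold payments are at most $c_{\max}$ and $v_{\max}$, respectively. Hence every realized balance lies in $[-\kappa,\kappa]$. Running $\mathcal A(0,0)$ with probability $1/(1+\kappa)$, and $\mathcal A(\infty,\infty)$ otherwise, is therefore feasible. Since $W(0,0)=1$, we get $\mathrm{OPT}\ge1/(1+\kappa)\ge1/(2\kappa)$. ∎

### B.3 Proof of Lemma 5.4

The auction $\mathcal A(\infty,\infty)$ shows that
$$P(\lambda)\ge\lambda.\tag{B.1}$$
Since $\mathrm{OPT}\le1$, this settles $\lambda\ge1$. Also $P(0)=1$, and $P$ is $\kappa$-Lipschitz. It therefore suffices to prove $P(\lambda)\ge\rho\,\mathrm{OPT}-h$ for $\lambda\in\Gamma\cap(0,1]$. Fix such a $\lambda$ and write $P=P(\lambda)$.

Take any feasible mechanism, with outcome $(S^*,E^*)$, and put
$$W^*=\mathbb E\,u(S^*,E^*),\qquad L=\mathbb E\,\psi(S^*),\qquad D=\mathbb E\,w(E^*).$$
Lemma 3.1 and budget balance give $L+D\le1$. We show that $P+h\ge\rho W^*$. In each case we apply Lemma 5.2 to each realization and then take expectations.

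**Side-wise submodular utility.** The auction $\mathcal A(\lambda,0)$ excludes every minus agent. Apply Lemma 5.2(c) to $u(\cdot,\mathcal M)$ with $O=S^*$, and use $u(S^*,\mathcal M)\ge u(S^*,E^*)$. Together with (B.1), this gives
$$P\ge(1-e^{-t})W^*-\lambda tL\ge(1-e^{-t})W^*-tP.$$
Optimizing over $t$ yields $P\ge\alpha^*W^*$.

**Separable utility.** The auction $\mathcal A(\lambda,\lambda)$ runs the greedy algorithm on $u_p$ and on $u_m$. Lemma 5.2(c) with $t=1$ on each side gives
$$P\ge(1-1/e)W^*-\lambda(L+D)+\lambda\ge(1-1/e)W^*.$$

**Submodular utility.** Let $S_\theta=\mathrm{Greedy}(u(\cdot,\mathcal M),\psi,\theta)$. Its expected cost $C(\theta)=\mathbb E\,\psi(S_\theta)$ is nonincreasing in $\theta$. Lemma 5.2(b), applied to $\mathcal A(\lambda,0)$, gives
$$P\ge\int_1^\infty\lambda\,C(\lambda\tau)\,d\tau.\tag{B.2}$$

Because $u$ is submodular, the marginal of a plus agent at $(S_\theta,E^*)$ is at most its marginal at $(S_\theta,\mathcal M)$. Lemma 5.2(a) then gives
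$$u(S^*,E^*)\le u(S_\theta\cup S^*,E^*)\le u(S_\theta,E^*)+\theta\,\psi(S^*).\tag{B.3}$$

For $\tau\in[1,4]$, let $\theta$ be $\lambda\tau$ rounded up to a point of $\Gamma$, and consider $\mathcal A(\theta,\lambda)$. Apply Lemma 5.2(c) to $u(S_\theta,\cdot)$ with $O=E^*$, followed by (B.3). For every $t\ge0$,
$$P\ge(1-e^{-t})(W^*-\theta L)-\lambda tD+\lambda-\lambda C(\theta).$$
Since $\theta L\le\lambda\tau L+h$ and $C(\theta)\le C(\lambda\tau)$,
$$P+h\ge(1-e^{-t})(W^*-\lambda\tau L)-\lambda tD+\lambda-\lambda C(\lambda\tau).\tag{B.4}$$

Let $b=3.01$ and $T=(e^2-1)/b<3$. For $\tau\in[1,1+T]$, choose $t=\ln\big(e^2-b(\tau-1)\big)\ge0$. Substituting $y=e^t$ evaluates the following integrals over that interval:
$$\begin{aligned}I_0&=\int(1-e^{-t})\,d\tau=\frac{e^2-3}{b},\\ I_1&=\int\tau(1-e^{-t})\,d\tau=\frac{e^2-3}{b}+\frac{(e^4-1)/2-2e^2}{b^2},\\ I_2&=\int t\,d\tau=\frac{e^2+1}{b}.\end{aligned}$$
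We have $(e^4-1)/2-2e^2<12.03<4b$, so $I_1\le I_2$.

Integrate (B.4) over $[1,1+T]$, and use (B.2) and $L+D\le1$. This gives
$$T(P+h)\ge I_0W^*-\lambda(I_2-T)-P.$$
Now $I_2-T=2/b$, and $\lambda\le P$ by (B.1). Hence $(T+1+2/b)(P+h)\ge I_0W^*$, that is,
$$P+h\ge\frac{e^2-3}{e^2+1+b}\,W^*\ge0.385\,W^*.\qquad∎$$

### B.4 Proof of Theorem 5.1

The auction is drawn independently of the reports, so the incentive properties follow from Lemma 5.3.

Realized utilities lie in $[0,1]$ and realized balances in $[-\kappa,\kappa]$. By Hoeffding's inequality, $O((\kappa/h)^2\log(\kappa/h))$ samples per auction suffice for Step 2. An agent's critical weight can be read from one greedy run without that agent, and inverting the virtual type gives its payment. The running time is therefore polynomial.

Let $V\le1$ be the left side of (5.1). Suppose that all estimates are accurate. Then an optimal distribution for (5.1) is feasible in Step 3. Hence $\mathbb E_\mu W\ge V-2h$ and $\mathbb E_\mu B\ge-2h$.

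The estimates fail with probability at most $h/\kappa$. Averaged over the samples, $\mu$ therefore has utility at least $V-3h$ and balance at least $-3h$.

After Step 4, the expected balance is at least $3h-3h(1-3h)\ge0$. The expected utility is at least
$$V-6h\ge\rho\,\mathrm{OPT}-8\kappa h\ge(\rho-\varepsilon)\mathrm{OPT},$$
because $8\kappa h\le\varepsilon/(2\kappa)\le\varepsilon\,\mathrm{OPT}$. ∎

## C Remaining Proofs in Section 6

### C.1 Proof of Theorem 6.1(a)

Let $O$ be the random participant set of a feasible mechanism, $y$ its vector of marginal probabilities, and $W^*$ its expected utility.

By regularity and Lemma 3.1, a posted price is the cheapest way to hire an agent with a given probability. It is also the most profitable way to admit one. So the mechanism pays agent $i$ at least $y_iG_i^{-1}(y_i)$, and collects at most $y_jF_j^{-1}(1-y_j)$ from agent $j$, in expectation.

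Post the prices $G_i^{-1}(y_i/2)$ and $F_j^{-1}(1-y_j/2)$. Participation probabilities halve, the prices paid do not rise, and the prices charged do not fall. Hence these prices are ex-ante BB. Their expected utility is $U(y/2)$, where $U$ is the multilinear extension of $u$ as a function of the participant set.

We use two standard inequalities for the multilinear extension of a nonnegative submodular function [Mualem and Feldman, 2023, Lemmas 2.1 and 2.2]. For all $a,o$ in the unit cube,
$$\langle\nabla U(a),o-a\rangle\ge U(a\vee o)+U(a\wedge o)-2U(a),\qquad U(a\vee o)\ge(1-\|a\|_\infty)\,U(o).$$
Let $q(t)=U(ty)$. Take $a=ty$ and $o=\mathbf 1_O$, and average over $O$. This gives
$$(1-t)\,q'(t)\ge(1-t)W^*-2q(t).$$
Equivalently, $\big(q(t)/(1-t)^2\big)'\ge W^*/(1-t)^2$. Integrating over $[0,1/2]$ yields $4q(1/2)\ge W^*$. ∎

### C.2 Proof of Theorem 6.1(b)

For an integer $N\ge2$, let $\xi=1/N$, $d=N^3$ and $m=N^4$. There is one plus agent for each tuple $i=(i_1,\dots,i_d)\in\mathcal M^d$, so $n=m^d$. Let
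$$u(S,E)=\sum_{i\in S}\frac1d\sum_{r=1}^d\mathbb 1[i_r\in E].$$
This utility is additive on each side, and the marginals of plus agents are nondecreasing in $E$. So it is submodular. Costs are uniform on $[1,1+\xi n]$ and values are uniform on $[(1-\xi)/m,\,1/m]$.

**The optimum.** With probability $p=(1-\xi)^2/(1+\xi)$, offer $1+\xi$ to every plus agent, and otherwise hire nobody. Each agent accepts the offer with probability $1/n$, so $\mathbb E|S|=p$. Exclude the minus agents that occur in a hired tuple, and admit the others at price $(1-\xi)/m$.

At most $d=\xi m$ minus agents are excluded in expectation. The expected revenue is thus at least $(1-\xi)^2$, which equals the expected expenditure. This mechanism is DSIC and ex-post IR, and its utility is $|S|$. Hence $\mathrm{OPT}\ge p$.

**Fixed prices.** Suppose plus agent $i$ accepts with probability $x_i$, and minus agent $j$ declines with probability $z_j$. Let $\bar z$ be the average of the $z_j$. The expected payment to $i$ is at least $x_i(1+\xi nx_i)$, so budget balance gives
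$$\sum_ix_i+\xi n\sum_ix_i^2\le1-\bar z.$$

Put $\hat z_i=\frac1d\sum_rz_{i_r}$. For a uniformly random tuple $i$, this is an average of $d$ independent variables in $[0,1]$ with mean $\bar z$. Therefore $\sum_i(\hat z_i-\bar z)^2\le n/(4d)$.

By independence and the Cauchy–Schwarz inequality, the expected utility is
$$\sum_ix_i\hat z_i\le\bar z\sum_ix_i+\sqrt{\frac1{\xi n}}\sqrt{\frac n{4d}}\le\bar z(1-\bar z)+\frac1{2N}\le\frac14+\frac1{2N}.$$
Since $p\to1$ as $N\to\infty$, the claim follows. ∎
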